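\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round,comma]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Fp}{\Fcal_{\mathrm{predict}}}
\newcommand{\Fe}{\Fcal_{\mathrm{explain}}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sign}{sign}

\title{What Makes a Local Explanation Informative?\\ A Short Proof of the Dichotomy}
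\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local explanation should reveal something about a model that the prediction alone does not. G\"unther, Szabados, Bhattacharjee, Bordt and von Luxburg made this requirement precise and established a dichotomy: gradients, SHAP values, imperfect anchors and weak counterfactuals fail it on rich function classes and meet it on simple ones. Their proof treats the methods and classes one at a time. We give a shorter proof of the whole result. One pigeonhole argument handles SHAP, imperfect anchors and weak counterfactuals on shallow trees. One use of the intermediate value theorem handles SHAP and imperfect anchors on deep trees, and one formula handles gradients on all rich classes. For models confined to $[-1,1]$, we also show that the negative statement about SHAP has exactly two exceptions, the constants $\pm1$.
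\end{abstract}

\section{Introduction}

When an automated decision comes with an explanation, its recipient will want to infer how the model treats other inputs. \citet{GSBBL} ask when any such inference is justified. They call an explanation \emph{informative} if, with positive probability over a random finite sample, it excludes some vector of predictions on the sample that was possible before. Their main result consists of four theorems, one for each type of explanation, with a common message.

\begin{tcolorbox}[colback=gray!10,colframe=gray!50]
\textbf{The dichotomy, informally.} Gradients, SHAP values, imperfect anchors and weak counterfactuals are uninformative if the model may be arbitrarily complex. Under a bound on its curvature, slope or depth, they are informative.
\end{tcolorbox}

\noindent This paper gives a short, self-contained proof of all four theorems.

\paragraph{Main results.}
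Our Theorems \ref{thm:grad}, \ref{thm:shap}, \ref{thm:anchor} and \ref{thm:cf} cover every part of Theorems 5.2, 6.2, 7.1 and 8.1 of \citet{GSBBL}. Most of the savings come from three ideas; see also Table \ref{tab}.
\begin{enumerate}
\item[(1)] \emph{Count values.} If a tree of depth $K$ displays $2^K$ distinct values on the sample and the explained point, we know its entire range. A suitable range already contradicts the explanation, so we never need to locate the splits.
\item[(2)] \emph{Slide one cut.} For a deep tree, all constraints concern a null set, except for a single expectation. Moving one threshold gives this expectation the required value.
\item[(3)] \emph{Interpolate between outputs.} To combine the gradient of $f$ with the predictions of $g$, take $g+\psi\circ(f-g)$. This leaves an interpolation problem in one real variable.
\end{enumerate}

\begin{table}[ht]
\centering\small
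\begin{tabular}{@{}p{3.5cm}p{6.5cm}p{3.9cm}@{}}
\toprule
Statement & Argument of \citet{GSBBL} & Argument here\\
\midrule
Shallow trees & For SHAP, $2^{d-1}$ auxiliary boxes, a chain of boxes with alternating labels and symmetry reductions; an adaptation to anchors; a second chain for counterfactuals & Pigeonhole principle (Lemma \ref{lem:count})\\[2pt]
Deep trees and additive models & Three separate constructions & One sliding cut (Lemma \ref{lem:slide})\\[2pt]
Gradients, rich classes & Gluing; an oscillating perturbation; multivariate Hermite interpolation & Formula \eqref{eq:blend}\\[2pt]
Gradients, simple classes & Conditional Rademacher estimates on cones, in two cases & One affine function\\
\bottomrule
\end{tabular}
\caption{\textbf{Overview of the simplifications.}}
\label{tab}
\end{table}

\paragraph{Consequences.}
On shallow trees, $2^K-1$ sample points suffice in every dimension. The gradient result holds for arbitrary, even infinite, sets of explained points. The argument for SHAP respects bounds on the model's output, which brings a small correction to light: if outputs are confined to $[-1,1]$, the negative statement is false for $f\equiv\pm1$ and true for every other $f$. Section \ref{sec:ext} recovers the two extensions given in the original paper, to several explanations and to Rademacher complexity.

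\section{Related work}

The framework and the statements are due to \citet{GSBBL}, whose proof is the only earlier one we know. Several of their observations reappear below: SHAP values determine the mean of a model, and depend only on this mean and on finitely many hyperplanes; a deep tree can fit a sample with tiny leaves; a shallow tree runs out of leaves; and a label known on an open set is informative. They exhaust the leaves by alternating labels and then work out where the splits can lie. Our step is to use distinct values, which makes the geometry unnecessary. Our arguments for perfect anchors, and for counterfactuals on classes other than shallow trees, stay close to theirs, which are already short. The follow-up work of \citet{Cards} applies the framework to explanations that come with a region of stability.

Changing an explanation while preserving predictions is a familiar theme \citep{Anders,Slack,Black}. Closest to Lemma \ref{lem:slide} is the idea of \citet{Bilodeau}, who fix the local behavior of a model and use its remaining freedom to obtain any prescribed attribution. Composing a difference of functions with a smooth truncation, as in \eqref{eq:blend}, is a standard device in analysis.

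\section{Notation and setup}

\subsection{General setup}

The distribution $P$ has a positive density on $\Xcal\subseteq\R^d$, and $\E h$ denotes the mean of $h$ under $P$. Coordinates are written $x^{(1)},\dots,x^{(d)}$. For gradients, $\Xcal$ is compact and, as in the original proofs, its boundary has probability zero. Everywhere else, $\Xcal=\R^d$. The \emph{label} of a value $y$ is $\sign(y)\in\{-1,1\}$, with the tie at zero broken in a fixed way.

Trees split into $x^{(j)}<t$ and $x^{(j)}\ge t$, as in \citet[Appendix C.1]{GSBBL}. Their leaves are therefore \emph{cells}, meaning products of possibly unbounded intervals $[a,b)\cap\R$. A function is a tree exactly when it is constant on the cells of some finite grid, and every cell lies in the closure of its interior. This gives two facts.
\begin{itemize}
\item[(T1)] Indicators of cells are trees, and so are pointwise combinations of finitely many trees.
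\item[(T2)] A tree that takes a value somewhere in an open set takes it there with positive probability.
\end{itemize}
For an interval $V$, let $\Tcal_\infty^V$ be the class of $V$-valued trees, and $\Tcal_K^V$ the subclass of depth at most $K$, where $K\ge1$. A superscript $V$ restricts the values of other classes in the same way.

\subsection{Explanation algorithms}

Throughout, $f$ is the model, $x_0$ is the explained point, $y_0:=f(x_0)$ and $c:=\sign(y_0)$.

\paragraph{Gradient explanations.} The explanation is the vector $\nabla f(x_0)$.

\paragraph{SHAP explanations.}
For $J\subseteq\{1,\dots,d\}$, let $v(J)$ be the expectation of $f(X)$ when $X\sim P$ has its coordinates in $J$ replaced by those of $x_0$. Interventional SHAP \citep{Lundberg} reports
\[
\Phi_j=\sum_{J\not\ni j}\frac{|J|!\,(d-|J|-1)!}{d!}\big(v(J\cup\{j\})-v(J)\big),\qquad j=1,\dots,d.
\]
This is the increment of $v$ at feature $j$, averaged over all orders in which the features can be added. We need three known properties.
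\begin{itemize}
\item[(S1)] The increments telescope, so $\sum_j\Phi_j=y_0-\E f$.
\item[(S2)] For $J\ne\emptyset$, the number $v(J)$ only involves points of $H(x_0):=\bigcup_j\{x\mid x^{(j)}=x_0^{(j)}\}$. So the $\Phi_j$ are determined by $\E f$ and the restriction of $f$ to $H(x_0)$.
\item[(S3)] If $f(x)=\sum_jf_j(x^{(j)})$, every increment at $j$, and hence $\Phi_j$, equals $f_j(x_0^{(j)})-\E f_j$. Here the mean is taken under the $j$-th marginal of $P$ \citep[see also][]{Bordt}.
\end{itemize}

\paragraph{Anchor explanations.}
An anchor \citep{Ribeiro} consists of an axis-parallel box $R\ni x_0$ with $P(R)>0$ and its precision $p=P(\sign f=c\mid R)$. It is \emph{perfect} if $p=1$.

\paragraph{Counterfactual explanations.}
A \emph{weak} counterfactual is any point $x_C$ at which $f$ has label $-c$. It is \emph{strong} if no such point is closer to $x_0$ \citep{Wachter}.

\section{Informative explanations}

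\subsection{Definition}

Fix a class $\Fcal$, a function $f\in\Fcal$, an interior point $x_0$ of $\Xcal$, and an explanation of $f$ at $x_0$. Set
\[
\Fp:=\{g\in\Fcal\mid g(x_0)=y_0\},\qquad
\Fe:=\{h\in\Fp\mid\text{the explanation is valid for }h\}.
\]
The explanation is \textbf{uninformative for $n$} if, for $P^n$-almost every sample $x_1,\dots,x_n$, each $g\in\Fp$ agrees on the sample with some $h\in\Fe$. Otherwise it is \textbf{informative for $n$}.

\citet{GSBBL} call an algorithm \emph{fully uninformative} if, for all $f$ and almost all $x_0$, its explanations are uninformative for all $n$. They call it \emph{informative} if its explanations are instead informative for all large $n$. Unless an exception is stated, each theorem below holds for \emph{every} $f$, \emph{every} interior $x_0$ and \emph{every} valid explanation, so it yields the corresponding statement about the algorithm.

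\subsection{First examples}

\paragraph{The range of a tree can contradict an explanation.}
Suppose that $y_0=0$ and the SHAP values sum to zero, so that the mean is zero. A tree of depth one that predicts $0$ at $x_0$ and $1$ at a sample point has range $\{0,1\}$. Its mean is positive wherever the split lies, so the explanation excludes this prediction. A deep tree can confine the value $1$ to a thin slab and compensate elsewhere.

\paragraph{A gap on an open set suffices.}
We say that the explanation \emph{leaves a gap} if there are $g\in\Fp$, $s\in\{-1,1\}$ and a nonempty open subset $U$ of $\R^d$, contained in $\Xcal$, such that
\begin{equation}\label{eq:gap}
s\,g(x)>\sup_{h\in\Fe}s\,h(x)\qquad\text{for all }x\in U.
\end{equation}
Since $x_1\in U$ with positive probability, such an explanation is informative for every $n\ge1$.

\section{Gradient explanations}

Let $\Dcal$ denote the differentiable functions and $\Pcal$ the polynomials. Let $\Dcal_\alpha$ consist of the $C^1$ functions with $\|\nabla f\|<\alpha$ on $\Xcal$, and $\Dcal_{\alpha,\beta}$ of those among them whose gradient is $\beta$-Lipschitz. Let $\Pcal_{D,M}$ consist of the polynomials of degree at most $D$ whose coefficients, apart from the constant term, lie in $[-M,M]$. We take $\alpha,M>0$, $\beta\ge0$ and $D\ge1$, so that each class contains nonconstant functions.

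\begin{theorem}[\textbf{A gradient needs a curvature bound}]\label{thm:grad}
Let $\Xcal$ be compact.
\begin{enumerate}
\item On $\Dcal$, $\Dcal_\alpha$ and $\Pcal$, the gradient is uninformative for all $n$.
\item On $\Dcal_{\alpha,\beta}$ and $\Pcal_{D,M}$, the gradient is informative for all $n\ge1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix \ref{app:grad}). For Part 1, take $g+\psi\circ(f-g)$, where $\psi(0)=0$, $\psi'(0)=1$, and $\psi$ vanishes at the sampled values of $f-g$. For Part 2, an affine function with the wrong slope exhibits a gap.\hfill\qedsymbol

\section{SHAP explanations}

Let $\Gcal_\infty^V$ be the class of $V$-valued additive models $\sum_jf_j(x^{(j)})$ whose components are trees on $\R$. \citet{GSBBL} introduce their classes with $V=[-1,1]$, while their appendix treats $\Tcal_K$ as real-valued and places no bound on the functions constructed for Parts 1 and 2. We settle both readings.

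\begin{theorem}[\textbf{SHAP needs a depth bound}]\label{thm:shap}
Let $V=\R$ or $V=[-1,1]$. Call $f$ \emph{extreme} if $V=[-1,1]$ and $f$ is one of the two constants $\pm1$.
\begin{enumerate}
\item On $\Tcal_\infty^V$, SHAP is uninformative for all $n$, unless $f$ is extreme.
\item On $\Gcal_\infty^V$, SHAP is uninformative for all $n$, unless $f$ is extreme.
\item On $\Tcal_K^V$, SHAP is informative for all $n\ge2^K-1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix \ref{app:shap}). Keep $f$ on $H(x_0)$, fit the sample, and slide a cut until the mean is $\E f$. For additive models, do this in each component. For Part 3, choose $2^K$ values on one side of $\E f$.\hfill\qedsymbol

\medskip
The exception cannot be removed. If $f$ is extreme, each $h\in\Fe$ is a $[-1,1]$-valued tree with the same mean $\pm1$, by (T1) and (S1). Then (T2) gives $\Fe=\{f\}$, and any nonconstant tree of depth one in $\Fp$ exhibits a gap.

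\section{Anchor explanations}

\begin{theorem}[\textbf{An anchor needs a depth bound or perfect precision}]\label{thm:anchor}
Let $V=[-1,1]$.
\begin{enumerate}
\item On $\Tcal_\infty^V$, an anchor with $0<p<1$ is uninformative for all $n$.
\item On $\Tcal_K^V$, an anchor with $0\le p\le1$ is informative for all $n\ge2^K-1$.
\item On $\Tcal_\infty^V$, an anchor with $p=1$ is informative for all $n\ge1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix \ref{app:anchor}). Precision is an expectation, so a sliding cut can adjust it. A shallow tree that displays $2^K$ values of label $c$ has precision one, which excludes $p<1$. A perfect anchor fixes the label on an open set.\hfill\qedsymbol

\section{Counterfactual explanations}

Let $\Ccal$ denote the continuous functions and $\Ccal_L$ the $L$-Lipschitz functions.

\begin{theorem}[\textbf{A counterfactual needs a simple class or minimal distance}]\label{thm:cf}
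Let $V=[-1,1]$.
\begin{enumerate}
\item On $\Tcal_\infty^V$, $\Ccal^V$ and $\Dcal^V$, a weak counterfactual is uninformative for all $n$.
\item On $\Tcal_K^V$, a weak counterfactual is informative for all $n\ge2^K-1$. On $\Ccal_L$ and $\Ccal_L^V$, a weak counterfactual together with its score $f(x_C)$ is informative for all $n\ge1$.
\item On $\Tcal_\infty^V$, $\Ccal^V$ and $\Dcal^V$, a strong counterfactual is informative for all $n\ge1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix \ref{app:cf}). In a rich class, blend $g$ into $f$ near $x_C$. A shallow tree that displays $2^K$ values of label $c$ has no counterfactual at all. The remaining explanations leave a gap.\hfill\qedsymbol

\medskip
The threshold $2^K-1$ in Part 2 is optimal. If $n\le2^K-2$, consider a coordinate in which $x_0$ and $x_C$ differ. Almost surely it separates all of $x_0,x_C,x_1,\dots,x_n$, so a tree of depth $K$ can give each point its own leaf.

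\section{Extending the proof}\label{sec:ext}

The four theorems above do not depend on this section. It shows that the shorter route also reaches the two extensions in Section 10 of \citet{GSBBL}.

\subsection{Several explanations}

For a set $T$ of explained points, define $\Fp$ and $\Fe$ by imposing their conditions at every point of $T$.

\begin{theorem}[\textbf{More explanations do not help on rich classes}]\label{thm:multi}
Part 1 of Theorems \ref{thm:grad}, \ref{thm:shap}, \ref{thm:anchor} and \ref{thm:cf}, and Part 2 of Theorem \ref{thm:shap}, hold for every finite $T$, provided that anchors have pairwise disjoint interiors. For gradients, $T$ may be infinite.
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix \ref{app:multi}). The same constructions apply, with one tree for each anchor.\hfill\qedsymbol

\subsection{Rademacher complexities}

Let $\Rad_n(\Hcal):=\E\sup_{h\in\Hcal}\frac1n\sum_i\sigma_ih(x_i)$, where the expectation is over the sample and independent uniform signs $\sigma_i$.

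\begin{theorem}[\textbf{The informative explanations reduce Rademacher complexity}]\label{thm:rad}
In each case that Theorems \ref{thm:grad}--\ref{thm:cf} declare informative, with $V=[-1,1]$ for trees, we have $\Rad_n(\Fe)<\Rad_n(\Fp)$ for all large $n$, provided the right side is finite.
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix \ref{app:rad}). A gap is detected by constant signs, and so is a discrepancy in means once the sample is large. Counterfactuals on shallow trees require alternating signs.\hfill\qedsymbol

\medskip
Finiteness is automatic for $[-1,1]$-valued classes, for $\Pcal_{D,M}$, and for $\Dcal_{\alpha,\beta}$ on a convex $\Xcal$, since $\Fp$ is then uniformly bounded. Some such condition is needed: for $\Dcal_{\alpha,\beta}$ on two disjoint intervals, both sides are infinite.

\section{Discussion and outlook}

\paragraph{What the proof uses.}
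Little about the individual algorithms enters. On shallow trees, an explanation is informative as soon as it is incompatible with one range of $2^K$ values containing $y_0$. On deep trees, it is uninformative if it depends only on finitely many axis-parallel hyperplanes and on one expectation that is not at an extreme.

\paragraph{Limitations.}
Like the original proof, ours is qualitative. The samples that reveal a restriction have positive probability, but this probability may be tiny. Bounding how much a recipient learns would require a finer definition.

\begin{thebibliography}{99}
\small

\bibitem[Anders et~al.(2020)]{Anders}
C.~Anders, P.~Pasliev, A.-K. Dombrowski, K.-R. M\"uller, and P.~Kessel.
Fairwashing explanations with off-manifold detergent. In \emph{ICML}, 2020.

\bibitem[Bilodeau et~al.(2024)]{Bilodeau}
B.~Bilodeau, N.~Jaques, P.~W. Koh, and B.~Kim.
Impossibility theorems for feature attribution. \emph{Proceedings of the National Academy of Sciences}, 121(2):e2304406120, 2024.

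\bibitem[Black et~al.(2021)]{Black}
E.~Black, K.~Leino, and M.~Fredrikson.
Selective ensembles for consistent predictions. arXiv:2111.08230, 2021.

\bibitem[Bordt and von Luxburg(2023)]{Bordt}
S.~Bordt and U.~von Luxburg.
From Shapley values to generalized additive models and back. In \emph{AISTATS}, 2023.

\bibitem[G\"unther et~al.(2025)]{GSBBL}
E.~G\"unther, B.~Szabados, R.~Bhattacharjee, S.~Bordt, and U.~von Luxburg.
When are local post-hoc explanations informative? arXiv:2508.11441, 2025. First circulated as \emph{Informative post-hoc explanations only exist for simple functions}; we use the numbering of the revised version.

\bibitem[G\"unther et~al.(2026)]{Cards}
E.~G\"unther, B.~Szabados, K.~Meding, G.~K\"onig, S.~Bordt, and U.~von Luxburg.
We need explanation cards to connect explanation algorithms to the real world. arXiv:2606.16786, 2026.

\bibitem[Lundberg and Lee(2017)]{Lundberg}
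S.~M. Lundberg and S.-I. Lee.
A unified approach to interpreting model predictions. In \emph{NeurIPS}, 2017.

\bibitem[Ribeiro et~al.(2018)]{Ribeiro}
M.~T. Ribeiro, S.~Singh, and C.~Guestrin.
Anchors: High-precision model-agnostic explanations. In \emph{AAAI}, 2018.

\bibitem[Slack et~al.(2020)]{Slack}
D.~Slack, S.~Hilgard, E.~Jia, S.~Singh, and H.~Lakkaraju.
Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. In \emph{AIES}, 2020.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\bibitem[Wachter et~al.(2017)]{Wachter}
S.~Wachter, B.~Mittelstadt, and C.~Russell.
Counterfactual explanations without opening the black box: Automated decisions and the GDPR. \emph{Harvard Journal of Law \& Technology}, 31(2):841, 2017.

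\end{thebibliography}

\appendix
\newpage
\centerline{\LARGE Appendix: complete proofs}

\section{Three lemmas}

\begin{lemma}[\textbf{Counting values}]\label{lem:count}
Let $\Fcal=\Tcal_K^V$, and let $Y\subseteq V$ be a set of $2^K$ values that contains $y_0$. If no $h\in\Fe$ has range exactly $Y$, then the explanation is informative for all $n\ge2^K-1$.
\end{lemma}

\begin{proof}
Cut $\R^d$ into $2^K$ nonempty slabs by a tree of depth $K$ that only tests the first coordinate. Define $g\in\Fp$ by assigning the values in $Y$ bijectively to the slabs, with $y_0$ on the slab of $x_0$. With positive probability, the sample meets all other slabs. Any $h\in\Fp$ that agrees with $g$ on such a sample takes every value in $Y$. As $h$ has at most $2^K$ leaves, its range is $Y$, and so $h\notin\Fe$.
\end{proof}

\begin{lemma}[\textbf{Sliding a cut}]\label{lem:slide}
Let $u$ be a tree on $\R^d$ with values in an interval $I$, and let $H$ be a finite union of hyperplanes $\{x^{(j)}=r\}$. Let $x_1,\dots,x_n\notin H$ be distinct and let $y_1,\dots,y_n\in I$. Let $Q$ be a probability measure with a density, let $\varphi:I\to\R$, and let $\inf\varphi<\mu<\sup\varphi$. Then some $I$-valued tree $h$ satisfies
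\[
h=u\text{ on }H,\qquad h(x_i)=y_i\text{ for }i=1,\dots,n,\qquad \E_Q\varphi(h)=\mu.
\]
\end{lemma}

\begin{proof}
After overwriting $u$ on small disjoint cells that contain the $x_i$ and miss $H$, we may assume $u(x_i)=y_i$. Cover $H$ and the $x_i$ by a finite union $W$ of slabs $\{r\le x^{(j)}<r+\delta\}$, so that $Q(W)\to0$ as $\delta\to0$. Choose $a,b\in I$ with $\varphi(a)<\mu<\varphi(b)$. By (T1), the following function is a tree:
\[
h_t(x):=\begin{cases}
u(x)&\text{if }x\in W,\\
a&\text{if }x\notin W\text{ and }x^{(1)}<t,\\
b&\text{if }x\notin W\text{ and }x^{(1)}\ge t.
\end{cases}
\]
The map $t\mapsto\E_Q\varphi(h_t)$ is continuous because $Q$ has a density. Since $u$ takes finitely many values, its limits at $+\infty$ and $-\infty$ are $\varphi(a)+O(Q(W))$ and $\varphi(b)+O(Q(W))$. For small $\delta$ these lie strictly on opposite sides of $\mu$, so some $t$ gives the value $\mu$.
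\end{proof}

\begin{lemma}[\textbf{A known label leaves a gap}]\label{lem:label}
Let $\Fcal$ be $\Tcal_K^V$, $\Tcal_\infty^V$, $\Ccal^V$ or $\Dcal^V$, with $V=[-1,1]$. If all $h\in\Fe$ have label $c$ on a common nonempty open set $U$, then the explanation leaves a gap.
\end{lemma}

\begin{proof}
Shrink $U$ to a ball at positive distance from the hyperplane $\{x^{(1)}=x_0^{(1)}\}$. Let $g\in\Fp$ be a function of $x^{(1)}$ that passes from $y_0$ at $x_0$ to $-c$ on $U$, by one split or by a smooth monotone step. Then \eqref{eq:gap} holds with $s=-c$: its left side is $1$ and its right side is at most $0$.
\end{proof}

In each proof of uninformativeness below, we fix a sample and $g\in\Fp$, and find $h\in\Fe$ that agrees with $g$ on the sample. Discarding a null set of samples, we assume that no sample point shares a coordinate with another sample point, an explained point or a given counterfactual.

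\section{Proofs about gradient explanations}\label{app:grad}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
\emph{Part 1.} Let $Z$ be the finite set of nonzero values that $f-g$ takes on the sample. Suppose $\psi:\R\to\R$ is smooth, vanishes on $Z\cup\{0\}$, and has $\psi'(0)=1$. Put
\begin{equation}\label{eq:blend}
h:=g+\psi\circ(f-g),\qquad\text{so that}\qquad
\nabla h=\nabla g+\big(\psi'\circ(f-g)\big)\,(\nabla f-\nabla g).
\end{equation}
Then $h=g$ on the sample. Wherever $f=g$, and in particular at $x_0$, we have $h=f$ and $\nabla h=\nabla f$. It remains to choose $\psi$ so that $h\in\Fcal$.

For $\Dcal$ and $\Pcal$, take $\psi(t)=t\prod_{z\in Z}(1-t/z)$. For $\Dcal_\alpha$, take $\psi(t)=\eps\tanh(t/\eps)\chi(t)$, where $\chi:\R\to[0,1]$ is smooth and compactly supported, with $\chi(0)=1$ and $\chi=0$ on $Z$. Then
\[
\psi'(t)=\frac{\chi(t)}{\cosh^2(t/\eps)}+\eps\tanh(t/\eps)\chi'(t).
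\]
The first term lies in $[0,1]$ and the second is $O(\eps)$, uniformly in $t$. So $\nabla h(x)$ is a convex combination of $\nabla f(x)$ and $\nabla g(x)$, up to a uniform error $O(\eps)$. By compactness, the maxima of $\|\nabla f\|$ and $\|\nabla g\|$ are smaller than $\alpha$. Hence $h\in\Dcal_\alpha$ for small $\eps>0$.

\emph{Part 2.} Let $B\subseteq\Xcal$ be an open ball around $x_0$ and let $v:=\nabla f(x_0)$. The second derivatives of the functions in $\Pcal_{D,M}$ are uniformly bounded on $B$. So in both classes all gradients are $\beta$-Lipschitz on $B$ for a common $\beta$, and the mean value theorem gives
\[
h(x)\le y_0+\langle v,x-x_0\rangle+\beta\|x-x_0\|^2\qquad(h\in\Fe,\ x\in B).
\]
Choose $w\ne v$ short enough that $g(x):=y_0+\langle w,x-x_0\rangle$ belongs to $\Fcal$. Then \eqref{eq:gap} holds with $s=1$ on the open set $\{x\in B\mid\langle w-v,x-x_0\rangle>\beta\|x-x_0\|^2\}$. This set contains $x_0+t(w-v)$ for small $t>0$.
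\end{proof}

\section{Proofs about SHAP explanations}\label{app:shap}

\begin{proof}[Proof of Theorem \ref{thm:shap}]
\emph{Part 1.} As $f$ is not extreme, (T2) puts $\E f$ in the interior of $V$. Apply Lemma \ref{lem:slide} with $u=f$, $I=V$, $H=H(x_0)$, $y_i=g(x_i)$, $Q=P$, $\varphi(y)=y$ and $\mu=\E f$. The resulting tree is in $\Fe$ by (S2).

\emph{Part 2.} Write $f=\sum_jf_j$ and $I_j:=[\min f_j,\max f_j]$, so that $\sum_jI_j=[\min f,\max f]\subseteq V$. Choose $k$ with $f_k$ nonconstant, or any $k$ if $f$ is constant, and enlarge the interval $I_k$ until $\sum_jI_j=V$. Each $I_j$ is now a single point or contains $\E f_j$ in its interior. This follows from (T2) when $f_j$ is nonconstant. When $f$ is constant and $j=k$, it holds because $f$ is not extreme.

Decompose $g(x_i)=\sum_jy_{ij}$ with $y_{ij}\in I_j$. Lemma \ref{lem:slide}, applied on $\R$ with the $j$-th marginal of $P$, gives an $I_j$-valued tree $h_j$ with
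\[
h_j(x_0^{(j)})=f_j(x_0^{(j)}),\qquad h_j(x_i^{(j)})=y_{ij}\text{ for }i=1,\dots,n,\qquad \E h_j=\E f_j.
\]
If $I_j$ is a point, $h_j:=f_j$ has these properties. The sum $h=\sum_jh_j$ is $V$-valued, agrees with $g$ on the sample, and is in $\Fe$ by (S3).

\emph{Part 3.} By (S1), all $h\in\Fe$ have mean $\mu:=\E f$. One of the intervals $V\cap(-\infty,\mu]$ and $V\cap[\mu,\infty)$ both contains $y_0$ and has positive length. Choose in it a set $Y\ni y_0$ of $2^K\ge2$ values. A tree with range $Y$ stays on one side of $\mu$ and, by (T2), differs from $\mu$ with positive probability. Its mean is therefore not $\mu$, and Lemma \ref{lem:count} applies.
\end{proof}

\section{Proofs about anchor explanations}\label{app:anchor}

\begin{proof}[Proof of Theorem \ref{thm:anchor}]
\emph{Part 1.} Apply Lemma \ref{lem:slide} with $u=f$, $I=V$, $H=H(x_0)$, $y_i=g(x_i)$, $Q=P(\,\cdot\mid R)$, $\varphi(y)=\mathbf 1\{\sign(y)=c\}$ and $\mu=p$. The resulting tree predicts $y_0$ at $x_0$ and has precision $p$.

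\emph{Part 2 for $p<1$.} Choose a set $Y\ni y_0$ of $2^K$ values in $V$, all with label $c$. A tree with range $Y$ has precision one, so Lemma \ref{lem:count} applies.

\emph{Part 2 for $p=1$, and Part 3.} By (T2), every $h\in\Fe$ has label $c$ on the interior of $R$. Apply Lemma \ref{lem:label}.
\end{proof}

\section{Proofs about counterfactual explanations}\label{app:cf}

\begin{proof}[Proof of Theorem \ref{thm:cf}]
\emph{Part 1.} Let $\chi:\R^d\to[0,1]$ equal $1$ at $x_C$ and $0$ on the sample. For trees, take the indicator of a small cell, and otherwise a smooth bump. Then $h:=\chi f+(1-\chi)g$ is in $\Fcal$, agrees with $g$ on the sample, and agrees with $f$ at $x_0$ and $x_C$.

\emph{Part 2.} For trees, choose a set $Y\ni y_0$ of $2^K$ values in $V$, all with label $c$. A tree with range $Y$ has no counterfactual, so Lemma \ref{lem:count} applies. For Lipschitz functions, every $h\in\Fe$ satisfies $c\,h(x)\le c\,f(x_C)+L\|x-x_C\|$, and $c\,f(x_C)<c\,y_0$ because the labels differ. So \eqref{eq:gap} holds near $x_C$ with $g\equiv y_0$ and $s=c$.

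\emph{Part 3.} Every $h\in\Fe$ has label $c$ on the open ball of radius $\|x_C-x_0\|>0$ around $x_0$. Apply Lemma \ref{lem:label}.
\end{proof}

\noindent This completes the proof of the dichotomy.

\section{Proofs of the extensions}

\subsection{Proof of Theorem \ref{thm:multi}}\label{app:multi}

\begin{proof}
For gradients, \eqref{eq:blend} reproduces the value and gradient of $f$ on all of $\{f=g\}\supseteq T$. For counterfactuals, let $\chi$ equal $1$ at each of them. For SHAP, use $H=\bigcup_{z\in T}H(z)$ in Part 1, and $H=\{z^{(j)}\mid z\in T\}$ for the $j$-th component in Part 2.

For the $k$-th anchor, Lemma \ref{lem:slide} with $H=\bigcup_{z\in T}H(z)$ gives a tree $h_k$ that has the required precision and agrees with $g$ on $T$ and on the sample. Let $A_k$ be the cell with the same interior as this anchor. These cells are disjoint and differ from the anchors by null sets. Set $h=h_k$ on each $A_k$, and $h=g$ elsewhere.
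\end{proof}

\subsection{Proof of Theorem \ref{thm:rad}}\label{app:rad}

\begin{proof}
Since $\Fe\subseteq\Fp$ and $\Rad_n(\Fp)$ is finite, it suffices that the two suprema differ with positive probability. Under \eqref{eq:gap}, they differ whenever all $x_i\in U$ and all $\sigma_i=s$, for any $n\ge1$. Only the three applications of Lemma \ref{lem:count} remain.

\emph{SHAP, and anchors with $p<1$.} Let $Q=P$ for SHAP and $Q=P(\,\cdot\mid R)$ for anchors. We first find $g\in\Fp$ and a sign $s$ with
\begin{equation}\label{eq:mean}
\E_Q(sg)>\sup_{h\in\Fe}\E_Q(sh).
\end{equation}
For SHAP, the mean is constant on $\Fe$ but not on $\Fp$, which gives \eqref{eq:mean}. For anchors, take $s=c$, so that the right side is at most $p$. If $K\ge2$, let $g$ equal $y_0$ on a slab containing $x_0$ of $Q$-mass less than $1-p$, and $c$ elsewhere. If $K=1$, the only value of label $c$ that $h\in\Fe$ can take is $y_0$, so the right side is at most $p|y_0|$. Then let $g$ have a second leaf of value $c$ and $Q$-mass $q>0$, which gives $\E_Q(cg)=(1-q)|y_0|+q>p|y_0|$.

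We now use the Glivenko--Cantelli theorem for boxes \citep{VC}: the empirical measure $Q_n$ of $n$ independent draws from $Q$ satisfies $\sup_B|Q_n(B)-Q(B)|\to0$ in probability, where $B$ ranges over all axis-parallel boxes. Each tree in $\Fcal$ is a sum of at most $2^K$ box indicators with coefficients in $[-1,1]$. Hence, for all large $n$, \eqref{eq:mean} holds with $Q_n$ in place of $Q$ on a set of samples of positive $Q^n$-measure, and thus of positive $P^n$-measure. Take all $\sigma_i=s$.

\emph{Weak counterfactuals.} Here we follow the chain construction of \citet[Appendix G.2]{GSBBL}. Choose $v\in\{-1,1\}^d$ with $v^{(j)}(x_0^{(j)}-x_C^{(j)})\ge0$ for all $j$. For $1\le k<2^K$, let $U_k$ be the open cube of side one centered at $x_0+kv$. For $n\ge2^K-1$, with positive probability the sample lies in these cubes, meets each of them, and has $\sigma_i=(-1)^kc$ whenever $x_i\in U_k$. A tree in $\Fp$ with $2^K$ slabs then attains $\sum_i\sigma_ig(x_i)=n$.

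Suppose some $h\in\Fe$ had $\sigma_ih(x_i)>0$ for all $i$. Then $x_C$, $x_0$ and one sample point from each cube would form a sequence of $2^K+1$ points that is monotone in every coordinate and has alternating labels. A leaf containing two of them contains all those in between, so they would need $2^K+1$ leaves. Hence $\sum_i\sigma_ih(x_i)\le n-1$ for every $h\in\Fe$.
\end{proof}

\end{document}
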